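# Counterfactually Fair Regression under a Misspecified Ability Map

Claude

*Autonomous unpublished manuscript*

## Abstract

We study counterfactually fair regression with resampled noise when the map from features to latent ability is only approximately right. The predictor must keep its Wasserstein unfairness below a budget $B$ for every ability map within distance $\delta$ in value and $\eta$ in slope of the nominal one. We find the limit of the optimal risk as these errors vanish, for every bounded regression function and any number of groups. It is a staircase with three levels. For $B\gg\eta^2$, the risk of the conditional Wasserstein barycenter is attainable. For $B\ll\eta^2$, nothing improves on predicting from the ability alone. Below a second threshold, nothing improves on a constant. This threshold is $\delta^2\eta$ for deterministic predictors and $\delta^2\eta^2$ for randomized ones, so when $\delta=\eta$ the critical budgets are $\delta^2$, $\delta^3$ and $\delta^4$. When $\delta\ll\eta$, we also compute two of the transitions exactly, as smoothing-spline problems. Finally, three smooth and arbitrarily close ability maps already force the collapse to a constant.

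## 1 Introduction

Counterfactual fairness (CF) [2] asks that an intervention on a sensitive attribute leave the law of a prediction unchanged. Generali Lince, Gaucher, Vie and Loiseau [1] recently solved CF regression in a model where the noise is resampled and a latent ability $V=\psi(\mathbf X,S)$ can be read from the features $\mathbf X$ and the group $S$. Their running example is grading. The optimal fair grade ranks a student among peers of the same group and ability, and sends that rank to a Wasserstein barycenter. It improves on the baseline **Fair K** of [2], which grades on ability alone.

This solution takes $\psi$ as known. However, any function of $(\mathbf X,S)$ that has the law of $V$ and is independent of $S$ fits the same causal graph and the same data. Following [3], we call such a choice a *world*. In the experiments of [1], different estimates of $\psi$ lead to visibly different conclusions.

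We therefore ask: *how much accuracy survives if the grade must be fair in every world close to the nominal one?* One might expect a small loss when the worlds are close. In fact the loss can be total, and it is decided by how the unfairness budget compares with powers of the distance.

**Contributions.**

- **A three-level law for the optimal risk.** As the budget decreases, the optimal risk passes from that of the barycenter to that of Fair K, and then to that of a constant. We locate both thresholds, with no regularity assumption on the regression function (Theorem 1).
- **Randomization changes the threshold.** Deterministic predictors collapse below $\delta^2\eta$, and randomized ones only below $\delta^2\eta^2$.
- **Exact transitions.** When $\delta\ll\eta$, the optimal deterministic predictor at the upper threshold smooths the barycenter along the rank. The optimal randomized predictor at the lower threshold smooths Fair K along the ability (Theorem 2).
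- **A few worlds suffice.** Two smooth, arbitrarily close worlds remove the advantage over Fair K, and three remove the advantage over a constant (Theorem 3).

## 2 Related work

**Fair regression and optimal transport.** The barycentric solution under demographic parity is due to [4, 5]. Relaxed constraints are treated in [6, 7] and conditional parity in [8]. The closest work is [1], whose model, risk and unfairness we use. In [1, 8] the conditioning variable is given, and [1] studies errors in it only numerically.

**Uncertain causal models.** Russell et al. [3] proposed imposing approximate CF in several worlds at once, and our optimization problem is an instance of their proposal. Sensitivity analysis and partial identification [9, 10, 11] bound causal unfairness over a family of models. To our knowledge, no earlier work determines the optimal risk over a shrinking neighbourhood of ability maps, or the budgets at which it changes.

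**Degeneracy of CF.** Exact CF can force constant decisions [12], and it does so for almost all discrete models in which every feature descends from the sensitive attribute [13]. The mechanism here is different. Each world, taken alone, admits a large class of exactly fair predictors. Degeneracy comes from small disagreements between worlds, and we determine how much slack removes it.

## 3 Preliminary

**Notation.** We write $[K]=\{1,\dots,K\}$, and $x\ll y$ when $x/y\to0$. The norms $\|\cdot\|_p$ refer to Lebesgue measure or to the law of the data. The quadratic Wasserstein distance is $\mathcal W_2$. A dot denotes a derivative in the ability variable.

### 3.1 Causal model

The group $S\in[K]$ has weights $w_s>0$, with $K\ge2$. The ability $V$ is uniform on $[0,1]$, the noise $U$ is uniform on $E=[0,1]^d$, and $S,V,U$ are independent. The features are $\mathbf X=\phi(V,S,U)$.

As in [1], $V=\psi(\mathbf X,S)$. We take $U$ to be a function of $(\mathbf X,S)$ as well. Such a representation exists whenever the laws of $\mathbf X$ given $(V,S)$ are non-atomic, as they are in [1]: embed $\mathbf X$ measurably in $\mathbb R$ and apply its conditional c.d.f. We thus identify an individual with $(V,U,S)$.

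Our only assumption on $f^*=\mathbb E[Y\mid\mathbf X,S]$ is that $|f^*|\le M$. A *predictor* is a square-integrable variable $Z=q(V,U,S,\Xi)$, where $\Xi$ is an independent uniform seed. It is *deterministic* if it ignores $\Xi$. Its risk is $\mathcal R(Z)=\mathbb E(Z-f^*)^2$.

### 3.2 Fairness in neighbouring worlds

A *world* is a variable $V'=\psi'(\mathbf X,S)$ that is uniform on $[0,1]$ and independent of $S$. We describe worlds near $V$ by their level sets.

**Definition 1 (Deformations).** Let $0<\delta\le\eta\le1/2$. The class $\mathcal D(\delta,\eta)$ consists of the Borel functions $k_s(t,u)$ on $[K]\times[0,1]\times E$ that vanish at $t\in\{0,1\}$ and satisfy
$$\int_E k_s(t,u)\,du=0,\qquad |k_s(t,u)|\le\delta,\qquad |k_s(t,u)-k_s(t',u)|\le\eta|t-t'|.$$
The world $V^k$ is the unique solution $t$ of $t+k_S(t,U)=V$.

This is a world because $\mathbb P(V^k\le t\mid S=s)=t+\int k_s(t,u)\,du=t$. Conversely, suppose that the error $\psi'-\psi$ of a world, viewed as a function of $v$, vanishes at the endpoints, is bounded by $\delta$ and is $\eta/(1+\eta)$-Lipschitz. Then that world has the above form. Requiring $\delta\le\eta$ loses nothing, since the other conditions give $|k|\le\eta/2$.

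Let $\mu^k_{t,s}$ be the law of $Z$ given $V^k=t$ and $S=s$. By [1], CF in the world $V^k$ means that these laws do not depend on $s$. The corresponding unfairness is
$$\mathcal U_k(Z)=\int_0^1\min_\mu\sum_s w_s\mathcal W_2^2(\mu^k_{t,s},\mu)\,dt .$$
We study
$$\mathcal R^{\rm rand}(B,\delta,\eta)=\inf\big\{\mathcal R(Z):\ \mathcal U_k(Z)\le B\ \text{ for all }k\in\mathcal D(\delta,\eta)\big\},$$
and the same infimum $\mathcal R^{\rm det}$ over deterministic predictors, which is the class used in [1].

**Illustration.** Students of true ability $t$ have nominal abilities spread over $[t-\delta,t+\delta]$. The law of their noise is also tilted by a factor in $[1-\eta,1+\eta]$, so that lucky students may be slightly over-represented in one group. These two effects, *spread* and *tilt*, produce all the thresholds below.

## 4 Optimal risk under a misspecified ability map

Let $Q^*_s(t,\cdot)$ be the quantile function of $f^*$ given $V=t$ and $S=s$. Put $\bar Q=\sum_sw_sQ_s^*$ and $m(t)=\mathbb E[f^*\mid V=t]$. The three reference risks are
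$$\mathcal R_{\rm bar}=\mathcal U_0(f^*)\ \le\ \mathcal R_{\rm lat}=\mathbb E\big(f^*-m(V)\big)^2\ \le\ \mathcal R_{\rm const}=\operatorname{Var}(f^*).$$
They belong to the barycentric predictor of [1], to Fair K, and to the best constant.

**Theorem 1.** *Consider any sequence with $0<\delta\le\eta\to0$ and $0\le B\to0$. Then*
$$
\mathcal R^{\rm det}\to\begin{cases}\mathcal R_{\rm bar}&\text{if }B\gg\eta^2,\\ \mathcal R_{\rm lat}&\text{if }\delta^2\eta\ll B\ll\eta^2,\\ \mathcal R_{\rm const}&\text{if }B\ll\delta^2\eta,\end{cases}
\qquad
\mathcal R^{\rm rand}\to\begin{cases}\mathcal R_{\rm bar}&\text{if }B\gg\eta^2,\\ \mathcal R_{\rm lat}&\text{if }\delta^2\eta^2\ll B\ll\eta^2,\\ \mathcal R_{\rm const}&\text{if }B\ll\delta^2\eta^2.\end{cases}
$$

The proof is in Appendix C.1. We describe its two halves in turn.

### 4.1 Construction of robust predictors

Let $\operatorname{Var}_w$ denote the variance over $s$ with weights $w$. Define
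$$\kappa=\max_{e\in\{-1,1\}^K}\operatorname{Var}_w(e),\qquad \omega(p)=\min(p,1-p),\qquad \mathcal J(Q)=\iint\omega(p)^2\,\big(\partial_pQ(t,p)\big)^2\,dp\,dt .$$
For two groups, $\kappa=4w_1w_2$. We set $\mathcal J(Q)=\infty$ when the distribution $\partial_pQ$ is not a function.

**Proposition 1 (Rank-based predictors).** *Let $Q\in C^2([0,1]^2)$ be nondecreasing in $p$, and let $\varepsilon>0$. There are a deterministic predictor $f$ and a constant $C$, both independent of $(\delta,\eta)$, such that*
$$\mathcal R(f)\le\mathcal R_{\rm bar}+\|Q-\bar Q\|_2^2+\varepsilon,\qquad \sup_{k\in\mathcal D(\delta,\eta)}\sqrt{\mathcal U_k(f)}\le\eta\sqrt{\kappa\mathcal J(Q)}+C(\delta+\eta^2).$$

For a smooth function of $V$ alone, the immediate bound on the unfairness is $O(\delta^2)$, because of the spread. Adding noise hides the spread. Let $N$ be an independent variable with density $\rho(x)=\frac32(1-|x|)_+^2$.

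**Proposition 2 (Ability-based predictors).** *Let $a\in C^2([0,1])$, and let $\sigma\in(0,1]$ satisfy $\sigma\ge2\|a'\|_\infty\delta$. The following hold with $C$ depending only on $a$.*

*(i) The predictor $Z=a(V)+\sigma N$ satisfies $\sqrt{\mathcal U_k(Z)}\le\delta\eta\sqrt\kappa\,\|a'\|_2+C\delta^2/\sigma$ for all $k\in\mathcal D(\delta,\eta)$.*

*(ii) Some deterministic $f$ with $|f-a(V)|\le\sigma$ satisfies $\sqrt{\mathcal U_k(f)}\le C(\eta\sigma+\delta^2/\sigma)$ for all $k\in\mathcal D(\delta,\eta)$.*

Both propositions are proved in Appendix B. In (ii), the noise is read from remote digits of $V$, at a depth selected by $U$. A deformation can bias this noise by a factor $1+O(\eta)$, which costs $\eta\sigma$. Taking $\sigma=\delta/\sqrt\eta$ gives unfairness $O(\delta^2\eta)$.

### 4.2 Lower bounds

*Sketch of proof.* Rapid sawtooth deformations realize any tilt of size $\eta$ while barely moving the ability. Hence the mean prediction can depend on $U$ only to order $\sqrt B/\eta$. This gives the upper threshold.

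Next, spread the nominal ability to $t\pm\delta$ and tilt towards one side. The mean prediction moves by $\delta\eta$ times its derivative in $t$. This gives the randomized threshold.

A deterministic predictor faces two opposing constraints. Tilts force its conditional laws to be concentrated. Spreads force the laws at $t-\delta$ and $t+\delta$ to overlap. Combining the two, as in the Modica–Mortola inequality [14], bounds the variation in $t$ of its interquartile mean by $O(\sqrt B/(\delta\sqrt\eta))$. ∎

Control of the slope is needed to reach $\mathcal R_{\rm bar}$. Uniform accuracy of $\psi$ is never enough.

**Corollary 1.** *Impose the budget $B\to0$ in all worlds with $|V'-V|\le\delta\to0$. With or without randomization, the optimal risk tends to $\mathcal R_{\rm lat}$ if $B\gg\delta^2$, and to $\mathcal R_{\rm const}$ if $B\ll\delta^2$.*

## 5 Exact risk at critical budgets

In nonparametric estimation, the values of a function are typically known more accurately than its slope. In that regime we obtain exact limits. The proof is in Appendix C.2.

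**Theorem 2.** *Let $\delta\ll\eta\to0$ and $\tau\in(0,\infty)$.*

*(a) If $B/\eta^2\to\tau$, then*
$$\mathcal R^{\rm det}\to\mathcal R_{\rm bar}+\inf\big\{\|Q-\bar Q\|_2^2:\ Q\text{ nondecreasing in }p,\ \kappa\mathcal J(Q)\le\tau\big\}.$$

*(b) If $B/(\delta\eta)^2\to\tau$, then*
$$\mathcal R^{\rm rand}\to\mathcal R_{\rm lat}+\inf\big\{\|a-m\|_2^2:\ a\in H^1(0,1),\ \kappa\|a'\|_2^2\le\tau\big\}.$$

*Sketch of proof.* Propositions 1 and 2(i) give the upper bounds. In (a), the worst tilt favours predictions below the conditional median in some groups and above it in the others. It moves rank $p$ by about $\eta\,\omega(p)$. In (b), the worst deformation combines the largest spread with the largest tilt. ∎

Part (a) says how to make the predictor of [1] robust: keep its ranks, up to a small regularization, and replace the barycenter's quantile function by a monotone smoothing spline. The optimality holds among all deterministic predictors, whether or not they post-process $f^*$.

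## 6 Collapse with finitely many smooth worlds

The lower bounds above use rough deformations adapted to the predictor. When $\delta\asymp\eta$, the thresholds $\delta^2$ and $\delta^4$ are already forced by a few smooth worlds fixed in advance.

Call $\ell_s(t,u)$ a *smooth direction* if it is $C^\infty$, vanishes near $t=0$ and $t=1$, and has mean zero in $u$. For small $\theta>0$, the function $\theta\ell$ is then a deformation, with $\delta$ and $\eta$ of order $\theta$.

**Theorem 3.** *For every $\varepsilon>0$ there are smooth directions $\ell^0,\ell^1,\ell^2$ and a constant $C$ with the following property. For all small $\theta>0$ and all predictors $Z$, writing $k^\pm=\pm\theta\ell^1+\theta^2\ell^2$,*
$$\mathcal R(Z)\ge\mathcal R_{\rm lat}-\varepsilon-\frac C\theta\max_{k\in\{0,\theta\ell^0\}}\sqrt{\mathcal U_k(Z)},$$
$$\mathcal R(Z)\ge\mathcal R_{\rm const}-\varepsilon-\frac C{\theta^2}\max_{k\in\{0,k^+,k^-\}}\sqrt{\mathcal U_k(Z)}.$$

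*Sketch of proof.* A fair predictor is orthogonal to every group contrast of the ability. First differences of such contrasts across worlds reproduce the part of $f^*$ that depends on the noise. Second differences reproduce the part that depends on the ability. Appendix C.3 gives the details. ∎

In particular, exact CF in three worlds that are arbitrarily close in $C^\infty$ can leave a gain of at most $\varepsilon$ over a constant.

## 7 Example

Take the multi-group synthetic design of [1] with two balanced groups, so that $f^*=\pm1+V+(U-\frac12)$ with the sign given by the group. The three levels are
$$\mathcal R_{\rm bar}=1,\qquad \mathcal R_{\rm lat}=13/12,\qquad \mathcal R_{\rm const}=7/6.$$
With $\delta=\eta$ and $B=\delta^{7/2}$, deterministic predictors have limiting optimal risk $7/6$, while randomized ones reach $13/12$.

Here $\kappa=1$, $\mathcal J(\bar Q)=1/12$ and $m(t)=t$. The limit in Theorem 2(a) therefore equals $1$ exactly when $\tau\ge1/12$. The limit in Theorem 2(b) equals $13/12$ exactly when $\tau\ge1$.

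## 8 Discussion

The barycentric predictor's advantage over Fair K can be kept down to budgets of order $\eta^2$, and it is lost at smaller orders. An unfairness budget should therefore be chosen together with an assessment of the slope error in $\psi$.

Our results concern a known data distribution and a fixed nominal world, so they do not include sampling error. We have not determined the transition curves when $\delta\asymp\eta$, nor for the two combinations of predictor class and threshold left out of Theorem 2. We also do not claim that three is the smallest number of worlds that forces a collapse.

---

## Appendix A. Useful background

**Conditional laws.** The change of variables $v=t+k_s(t,u)$ shows that, for almost every $t$,
$$\mathbb E[H(V,U)\mid V^k=t,S=s]=\int_EH\big(t+k_s(t,u),u\big)\big(1+\dot k_s(t,u)\big)\,du.\tag{1}$$

Suppose that $k^n\to k$ uniformly, where all these functions vanish at $t\in\{0,1\}$ and are $\frac12$-Lipschitz in $t$. Then
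$$H(t+k^n,u)\to H(t+k,u)\ \text{ in }L^2,\qquad\text{for every }H\in L^2([0,1]\times E).\tag{2}$$
Indeed, this holds for continuous $H$, and the composition operators have norm at most $\sqrt2$.

**Quantiles.** On the line, $\mathcal W_2$ is the $L^2$ distance between quantile functions. The $L^1$ distance between quantile functions equals the $L^1$ distance between c.d.f.s. For a family $A=(A_s)$ of square-integrable functions, define the seminorm
$$\|A\|_*^2=\sum_sw_s\Big\|A_s-\sum_rw_rA_r\Big\|_2^2\le\sum_sw_s\|A_s\|_2^2.$$
If only $A_s$ is nonzero, then $\|A\|_*^2=w_s(1-w_s)\|A_s\|_2^2$. By convexity, $\operatorname{Var}_w\le\kappa$ on $[-1,1]^K$.

Let $Q^k_s(t,\cdot)$ be the quantile function of $\mu^k_{t,s}$, and let $G^k_s(t)$ be its mean. Then
$$\|G^k\|_*^2\le\|Q^k\|_*^2=\mathcal U_k(Z),\qquad \mathcal R(Z)\ge\sum_sw_s\|Q^0_s-Q^*_s\|_2^2.\tag{3}$$
The first inequality is Jensen's. The second holds because $(Z,f^*)$ couples the two conditional laws. Also, for any $Q\in L^2$,
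$$\sum_sw_s\|Q-Q^*_s\|_2^2=\mathcal R_{\rm bar}+\|Q-\bar Q\|_2^2.\tag{4}$$
Clipping $Z$ to $[-M,M]$ increases neither its risk nor any $\mathcal U_k$. In all lower bounds we therefore assume $|Z|\le M$.

**A dynamic bound.** Let $(p_r)_{0\le r\le1}$ be a weakly continuous path of probability densities on a compact interval, with $\partial_rp_r+\partial_xj_r=0$ in distributions on $(0,1)\times\mathbb R$. The Benamou–Brenier inequality [15, Theorem 8.3.1] states that
$$\mathcal W_2(p_0,p_1)\le\int_0^1\Big(\int j_r^2/p_r\Big)^{1/2}dr.\tag{5}$$

## Appendix B. Proof of Propositions 1 and 2

### B.1 Proof of Proposition 1

**A regular rank.** Approximate $f^*$ in $L^2$ by
$$y(v,u,s)=\sum_ia_{i,s}(v)\mathbf 1_{E_i}(u)+\gamma\{2^nu_1\}.$$
Here the $E_i$ are the dyadic cubes of side $2^{-n}$, the $a_{i,s}$ are $L$-Lipschitz, $\gamma>0$, and braces denote the fractional part. Such functions are dense in $L^2$.

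For each $(v,s)$, the variable $y(v,U,s)$ has a density bounded by $1/\gamma$. Define its rank
$$P(v,u,s)=\mathbb P\big(y(v,U,s)\le y(v,u,s)\big).$$
Then $P(v,U,s)$ is uniform, and $P$ is $2L/\gamma$-Lipschitz in $v$. Set $f=Q(V,P(V,U,S))$.

**Risk.** Let $Q^y_s$ be the conditional quantile functions of $y$. We have $y=Q^y_S(V,P)$ almost surely, and $\sum_sw_s\|Q_s^y-Q_s^*\|_2^2\le\|y-f^*\|_2^2$ by (3). The triangle inequality and (4) give
$$\sqrt{\mathcal R(f)}\le\big(\mathcal R_{\rm bar}+\|Q-\bar Q\|_2^2\big)^{1/2}+2\|y-f^*\|_2.$$
The risk bound follows by taking $y$ close enough to $f^*$.

**Unfairness.** Condition on $V^k=t$ and $S=s$. Then $f=Q(t,P(t,U,s))+O(\delta)$ uniformly. By (1), the variable $P(t,U,s)$ has a density with values in $[1-\eta,1+\eta]$. Its c.d.f. is therefore within $\eta\omega$ of the identity, and its quantile function $T_{t,s}$ satisfies $|T_{t,s}(p)-p|\le\eta\omega(p)+\eta^2$. Since $Q$ is nondecreasing in $p$,
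$$Q^k_s(t,p)=Q(t,p)+\partial_pQ(t,p)\big(T_{t,s}(p)-p\big)+O(\delta+\eta^2).$$
Take $\|\cdot\|_*$ and use $\operatorname{Var}_w\le\kappa$ on $[-1,1]^K$. ∎

### B.2 Proof of Proposition 2

We use two lemmas, proved in Appendix C.4. Part (i) of the first is a compactly supported version of the moment-matching effect studied in [16]. Part (ii) uses the interpolation of [17].

**Lemma 1 (Smoothing).** *Let $\Delta$ be independent of $N$, with $|\Delta|\le\beta\le\sigma/2$, and let $\mu$ be the law of $\Delta+\sigma N$.*

*(i) $\mathcal W_2\big(\mu,\operatorname{Law}(\mathbb E\Delta+\sigma N)\big)\le C\beta^2/\sigma$ for an absolute constant $C$.*

*(ii) If $\nu$ is a probability measure with $|d\nu/d\mu-1|\le\varepsilon$, then $\mathcal W_2(\mu,\nu)\le6\varepsilon\sigma$.*

The second lemma says that successive digits of $V$ behave like a Santha–Vazirani source [18]: a deformation can bias each of them, given the earlier ones, only by a factor $1+O(\eta)$.

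**Lemma 2 (Derandomization).** *Let $q:[0,1]\times\mathbb R\to\mathbb R$ be continuous and $1$-periodic in its second argument, and let $\varepsilon>0$. There is a predictor $f=q(V,n(U)V)$ with the following property. For $k\in\mathcal D(\delta,\eta)$ and $s\in[K]$, let $\tilde\mu_t$ be the law of $q(t+k_s(t,U),\Xi)$, with $U$ and $\Xi$ independent and uniform. Then there are probability measures $\nu_t$ such that the conditional laws $\mu^k_{t,s}$ of $f$ satisfy*
$$\int_0^1\mathcal W_2^2(\mu^k_{t,s},\nu_t)\,dt\le\varepsilon^2,\qquad |d\nu_t/d\tilde\mu_t-1|\le C\eta,$$
*with $C$ an absolute constant.*

**Part (i).** Given $V^k=t$ and $S=s$, we have $Z=a(t)+\Delta+\sigma N$, where
$$\Delta=a(t+k_s(t,U))-a(t),\qquad|\Delta|\le\|a'\|_\infty\delta.$$
By (1) and $\int k_s\,du=0$, the conditional mean of $\Delta$ is $a'(t)\int k_s\dot k_s\,du+O(\delta^2)$. The integral is at most $\delta\eta$ in absolute value. By Lemma 1(i), $\mu^k_{t,s}$ is within $C\delta^2/\sigma$ of the law of
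$$a(t)+\sigma N+a'(t)\int k_s\dot k_s\,du.$$
Only the last term depends on $s$, and its seminorm is at most $\delta\eta\sqrt\kappa\|a'\|_2$.

**Part (ii).** Let $F_\rho^{-1}:[0,1]\to[-1,1]$ be the continuous quantile function of $N$. Apply Lemma 2 with $\varepsilon=\eta\sigma$ and
$$q(v,x)=a(v)+\sigma F_\rho^{-1}\big(2\operatorname{dist}(x,\mathbb Z)\big).$$
Then $\tilde\mu_t$ is the law of $a(t)+\Delta+\sigma N$ with $U$ uniform, so that $\mathbb E\Delta=O(\delta^2)$. Lemma 1 gives
$$\mathcal W_2(\nu_t,\tilde\mu_t)\le C\eta\sigma,\qquad \mathcal W_2\big(\tilde\mu_t,\operatorname{Law}(a(t)+\sigma N)\big)\le C\delta^2/\sigma.$$
The last law does not depend on $s$, so the triangle inequality completes the proof. ∎

## Appendix C. Proof of the theorems and the corollary

Write $\Lambda_n(t)=\operatorname{dist}(t,2^{-n}\mathbb Z)$, so that $\dot\Lambda_n=\pm1$ almost everywhere. Fix $e\in\{-1,1\}^K$ with $\operatorname{Var}_w(e)=\kappa$. Call $Z$ *feasible* if $|Z|\le M$ and $\mathcal U_k(Z)\le B$ for all $k\in\mathcal D(\delta,\eta)$. The following lemma is proved in Appendix C.4.

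**Lemma 3 (Tilting).** *Let $Z=q(V,U,S,\Xi)$ be feasible. Let $\xi_s(t,u)$ be measurable, with $|\xi|\le1$ and $\int\xi_s(t,u)\,du=0$. Let $Q_s^\pm(t,\cdot)$ be the quantile function of $q(t,U,s,\Xi)$ when $U$ has density $1\pm\eta\xi_s(t,\cdot)$. Then $\|Q^+-Q^-\|_*\le2\sqrt B$.*

### C.1 Proof of Theorem 1 and Corollary 1

**Upper bounds.** Suppose $B\gg\eta^2$. By mollification, choose a smooth $Q$ that is nondecreasing in $p$ and close to $\bar Q$ in $L^2$. Proposition 1 gives unfairness $O(\eta^2)$ and risk arbitrarily close to $\mathcal R_{\rm bar}$.

For the middle regimes, choose a smooth $a$ close to $m$ in $L^2$. Proposition 2(i) with a small fixed $\sigma$ gives unfairness $O(\delta^2\eta^2)$. Proposition 2(ii) with $\sigma=\delta/\sqrt\eta$ gives unfairness $O(\delta^2\eta)$. This second choice of $\sigma$ is eventually admissible and tends to zero. In both cases the risk is arbitrarily close to $\mathcal R_{\rm lat}$.

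Finally, constants are fair in every world.

**Lower bounds.** Let $Z$ be feasible. Constants $C$ below depend only on $M$ and $w$. By (3),
$$\sqrt{\mathcal R(Z)}\ge\|Q^0-Q^*\|_*\ge\sqrt{\mathcal R_{\rm bar}}-\sqrt B,$$
which settles the first regime. From now on, $B\ll\eta^2$.

**Step 1: tilts remove the dependence on the noise.** Put
$$g_s(t,u)=\mathbb E[Z\mid V=t,U=u,S=s],\qquad G_s=G_s^0,\qquad G=\sum_sw_sG_s.$$
Fix $s$ and let $\varsigma=\operatorname{sign}(g_s-G_s)$. Apply Lemma 3 with $\xi_s=\frac12(\varsigma-\int\varsigma\,du)$, and with $\xi_r=0$ for $r\ne s$. The means of $Q_s^+(t,\cdot)$ and $Q_s^-(t,\cdot)$ differ by $\eta\int|g_s-G_s|\,du$. Hence
$$\iint|g_s-G_s|\,du\,dt\le C\sqrt B/\eta.\tag{6}$$
By (3), we also have $\sum_sw_s\|G_s-G\|_2^2\le B$. Jensen's inequality and boundedness then give
$$\mathcal R(Z)\ge\mathbb E\big(g_S(V,U)-f^*\big)^2\ge\mathcal R_{\rm lat}+\|G-m\|_2^2-C\sqrt B/\eta.$$

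Take feasible predictors along the sequence of parameters. Pass to a subsequence that realizes the lower limit of their risks, and along which $G$ converges weakly in $L^2$ to some $a$. Then
$$\liminf\mathcal R(Z)\ge\mathcal R_{\rm lat}+\|a-m\|_2^2.\tag{7}$$
This proves the lower bound in the middle regimes. If $a$ is constant, the right side is at least $\mathcal R_{\rm const}$. It remains to show that $a$ is constant in the last regimes.

**Step 2: spreads.** Let $\zeta(u)=\operatorname{sign}(u_1-\frac12)$, and suppose that $b_s(t)\zeta(u)$ belongs to $\mathcal D(\delta,\eta)$. By (1), the conditional laws in the two worlds $k=\pm b_s\zeta$ have average
$$\frac{1+\dot b_s}2\,\mu^0_{t+b_s(t),s}+\frac{1-\dot b_s}2\,\mu^0_{t-b_s(t),s}.\tag{8}$$

Fix a dyadic rational $\gamma\in(0,\frac14)$ and put $I=[\gamma,1-\gamma]$. For $0<h<\delta$ with $h\le\gamma\eta$, define
$$b(t)=h\min\{1,\ t/\gamma,\ (1-t)/\gamma\},\qquad D_hG(t)=\frac{G(t+h)-G(t-h)}{2h}.$$
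Along our subsequence $h\to0$, so $D_hG\to a'$ in distributions on the interior of $I$.

**Step 3: randomized predictors.** For fixed $(Z,\delta,\eta)$ and large $n$, the profiles $b_s^\pm=b\pm\eta e_s\Lambda_n\mathbf 1_I$ are admissible in (8). This uses $h<\delta$ and $\dot b=0$ on $I$.

Let $A^\pm_s(t)$ be the means of the corresponding laws (8). By (3) and convexity, $\|A^\pm\|_*\le\sqrt B$. By (2), as $n\to\infty$,
$$A_s^+-A_s^-=2h\eta\,e_s\dot\Lambda_n\mathbf 1_I\,D_hG_s+o(1)\quad\text{in }L^2.$$
The common sign $\dot\Lambda_n$ does not affect the seminorm. Replacing $G_s$ by $G$ changes the seminorm by at most $2\eta\sqrt B$. Therefore
$$\sqrt\kappa\,\|D_hG\|_{L^2(I)}\le(1+\eta)\frac{\sqrt B}{h\eta}.\tag{9}$$
If $B\ll\delta^2\eta^2$, take $h=\gamma\delta$. The right side tends to zero, so $a'=0$ inside $I$. As $\gamma$ is arbitrary, $a$ is constant.

**Step 4: deterministic predictors.** Suppose that $Z$ is deterministic and $B\ll\delta^2\eta$. Take $h=\gamma\delta$. Let $F(t,\cdot)$ be the c.d.f. of $\mu^0_{t,1}$, and put $\Phi(x)=x(1-x)$. Integrals in $z$ run over $[-M,M]$.

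*Concentration.* If $Z_1,Z_2$ are independent with c.d.f. $F(t,\cdot)$, then
$$\int\Phi(F(t,z))\,dz=\tfrac12\mathbb E|Z_1-Z_2|\le\mathbb E|Z_1-G_1(t)|.$$
Since $Z$ is deterministic, $Z=g_S(V,U)$. Thus (6) yields
$$\iint\Phi(F)\,dz\,dt\le C\sqrt B/\eta.\tag{10}$$

*Overlap.* Use (8) with $b_1=b$ and $b_s=0$ for $s\ne1$. In each of the two worlds, $\|Q^k-Q^0\|_*\le2\sqrt B$ and only group 1 changes. Put $F_\pm(t,z)=F(t\pm b(t),z)$ and $\pi=(1+\dot b)/2$. The c.d.f. $\tilde F=\pi F_++(1-\pi)F_-$ of (8) therefore satisfies $\iint|\tilde F-F|\le C\sqrt B$. We have the identity
$$\Phi(\tilde F)=\pi\Phi(F_+)+(1-\pi)\Phi(F_-)+\pi(1-\pi)(F_+-F_-)^2.$$
By the substitutions $v=t\pm b(t)$, each of the first two terms integrates to $\frac12\iint\Phi(F)$. Since $\Phi$ is $1$-Lipschitz and $\pi=\frac12$ on $I$, it follows that
$$\int_I\!\int(F_+-F_-)^2\,dz\,dt\le C\sqrt B.\tag{11}$$

*Combining the two bounds.* Let $\Psi(x)=\min\{1,(2x-\frac12)_+\}$. For $x,y\in[0,1]$,
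$$|\Psi(x)-x|\le2\Phi(x),\qquad|\Psi(x)-\Psi(y)|\le16(x-y)^2+8|x-y|\sqrt{\Phi(x)}.\tag{12}$$
The first bound follows from $|\Psi(x)-x|\le\min(x,1-x)$. For the second, note that $\Psi$ is $2$-Lipschitz. This suffices if $|x-y|\ge\frac18$. It also suffices if $x\in[\frac18,\frac78]$, where $\Phi(x)\ge\frac1{16}$. In the remaining case, $\Psi(x)=\Psi(y)$.

Define the interquartile mean $\tilde G(t)=M-\int\Psi(F(t,z))\,dz$. Since $G_1(t)=M-\int F(t,z)\,dz$, (10) and (12) give $\|\tilde G-G_1\|_1\to0$. Hence $D_h\tilde G\to a'$ in distributions inside $I$. On the other hand, (10)–(12) and Cauchy–Schwarz give
$$\|D_h\tilde G\|_{L^1(I)}\le\frac Ch\Big(\sqrt B+\big(\sqrt B\cdot\sqrt B/\eta\big)^{1/2}\Big)\le\frac{C\sqrt B}{\gamma\delta\sqrt\eta}\to0.$$
So $a$ is constant, and Theorem 1 is proved. ∎

**Proof of Corollary 1.** For smooth $a$, the predictor $a(V)$ has unfairness at most $\|a'\|_\infty^2\delta^2$ in every world with $|V'-V|\le\delta$. Together with constants, this gives the upper bounds. These worlds include $V^k$ for all $k\in\mathcal D(\delta,\eta)$, whatever $\eta$. The lower bounds follow from Theorem 1, with $\eta=\max\{\delta,B^{1/4}\}$ in the first case and $\eta=\max\{\delta,(B/\delta^2)^{1/4}\}$ in the second. ∎

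### C.2 Proof of Theorem 2

**Part (a), upper bound.** Let $Q$ be admissible in the infimum. Clipping it to $[-M,M]$ increases neither $\mathcal J(Q)$ nor $\|Q-\bar Q\|_2$, so assume it is bounded.

Replace the argument $p$ by its projection on $[\gamma,1-\gamma]$. This does not increase $\mathcal J$, and it makes $\partial_pQ$ square-integrable. Extend the result constantly in $p$ and periodically in $t$, mollify at a sufficiently small scale, and multiply by $1-\gamma$. We obtain smooth functions, nondecreasing in $p$ and arbitrarily close to $Q$ in $L^2$, with $\kappa\mathcal J<\tau$. Since $\delta+\eta^2\ll\eta$, the predictors that Proposition 1 associates with them eventually meet the budget.

**Part (a), lower bound.** Let $f$ be feasible and deterministic, and write $Q_s=Q_s^0$. Pass to a subsequence that realizes the lower limit of the risks and along which all the $Q_s$ converge weakly. Since $\|Q^0\|_*\to0$, they have a common limit $Q$, which is nondecreasing in $p$. By (3) and (4),
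$$\liminf\mathcal R(f)\ge\mathcal R_{\rm bar}+\|Q-\bar Q\|_2^2.$$
It remains to show that $\kappa\mathcal J(Q)\le\tau$.

Let $\xi_s(t,u)$ equal $1$ when $f(t,u,s)$ is below the median $Q_s(t,\frac12)$, and $-1$ when it is above. On a possible atom at the median, give it the constant value in $[-1,1]$ that makes $\int\xi_s\,du=0$.

Under the density $1\pm\eta\xi_s$, the variable $f(t,U,s)$ has the law of $Q_s(t,P)$, where $P$ has c.d.f. $p\pm\eta\omega(p)$. Its quantile function is thus $Q_s(t,T_\pm(p))$, with $T_\pm=(\mathrm{id}\pm\eta\omega)^{-1}$. Put
$$A_s(t,p)=\frac{Q_s(t,T_-(p))-Q_s(t,T_+(p))}{2\eta}.$$
Lemma 3, applied to the tilts $e_s\xi_s$, gives $\|(e_sA_s)_s\|_*\le\sqrt B/\eta$.

For $\varphi\in C_c^\infty((0,1)^2)$, a change of variables gives
$$\langle A_s,\varphi\rangle=\Big\langle Q_s,\frac{(1-\eta\omega')\varphi(t,p-\eta\omega)-(1+\eta\omega')\varphi(t,p+\eta\omega)}{2\eta}\Big\rangle\to-\langle Q,\partial_p(\omega\varphi)\rangle,$$
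because the fraction converges in $L^\infty$. With $\bar e=\sum_sw_se_s$, Cauchy–Schwarz gives
$$\Big|\sum_sw_s(e_s-\bar e)e_s\langle A_s,\varphi\rangle\Big|\le\sqrt\kappa\,\|\varphi\|_2\,\sqrt B/\eta.$$
Since $\sum_sw_s(e_s-\bar e)e_s=\kappa$, we obtain in the limit
$$\sqrt\kappa\,|\langle Q,\partial_p(\omega\varphi)\rangle|\le\sqrt\tau\,\|\varphi\|_2.$$
The nonnegative measure $\omega\,\partial_pQ$ therefore has an $L^2$ density of norm at most $\sqrt{\tau/\kappa}$, as required.

**Part (b).** Every admissible $a$ is an $L^2$ limit of smooth functions satisfying $\kappa\|a'\|_2^2<\tau$. For such a function, apply Proposition 2(i) with fixed $\sigma$. Since $\delta^2\ll\delta\eta$, the budget is eventually met. The risk is at most $\mathcal R_{\rm lat}+\|a-m\|_2^2+\sigma^2$, and letting $\sigma\to0$ proves the upper bound.

For the lower bound, use (7) and (9) with $h=(1-\gamma)\delta$. This choice is eventually allowed because $\delta\ll\eta$. The weak limit $a$ satisfies $\sqrt\kappa\|a'\|_{L^2(I)}\le\sqrt\tau/(1-\gamma)$. Let $\gamma\to0$. ∎

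### C.3 Proof of Theorem 3

Call a bounded function $\lambda(t,s)$ a *contrast* if $\sum_sw_s\lambda(t,s)=0$ for all $t$. By (3),
$$|\mathbb E[Z\lambda(V^k,S)]|\le\|\lambda\|_\infty\sqrt{\mathcal U_k(Z)}.\tag{13}$$
Every bounded function $H$ of $(V,U,S)$ decomposes as
$$H=\mathbb E[H\mid V]+\lambda(V,S)+r,\qquad\lambda\text{ a contrast},\quad\mathbb E[r\mid V,S]=0.\tag{14}$$
Smooth directions are $L^1$-dense among such remainders $r$.

Put $c_1=1/w_1$ and $c_s=-1/(1-w_1)$ for $s\ge2$, so that $(t,s)\mapsto c_st$ is a contrast. Fix $\varepsilon'>0$. In each part below, $B$ denotes the largest unfairness of $Z$ over the worlds involved, and constants do not depend on $Z$ or $\theta$.

**Two worlds.** Apply (14) to $f^*$, and choose $\ell^0$ with $\|c_S\ell^0_S(V,U)-r\|_1\le\varepsilon'$. By the definition of $V^{\theta\ell^0}$,
$$c_S\big(V-V^{\theta\ell^0}\big)/\theta=c_S\ell^0_S(V,U)+O(\theta).$$
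So (13) gives
$$|\mathbb E[Z(f^*-m(V))]|\le M\varepsilon'+C\theta+C\sqrt B/\theta.$$
Since $\mathcal R(Z)\ge\mathcal R_{\rm lat}-2\mathbb E[Z(f^*-m(V))]$, the first claim follows for small $\varepsilon'$ and $\theta$.

**Three worlds.** The function $m-\mathbb Ef^*$ has mean zero, so there is $\Theta\in C_c^\infty(0,1)$ with $\|\Theta'-(m-\mathbb Ef^*)\|_1\le\varepsilon'$. Take $\chi\in C_c^\infty(0,1)$ equal to $1$ on the support of $\Theta$. Set
$$\ell^1_1=(\chi+\Theta/4)\sqrt2\cos(2\pi u_1),\qquad\ell^1_s=(\chi-\Theta/4)\sqrt2\cos(2\pi u_1)\quad(s\ge2).$$
The variable $A=c_S\,\partial_t[(\ell^1_S)^2](V,U)$ satisfies
$$\mathbb E[A\mid V]=\big[(\chi+\Theta/4)^2-(\chi-\Theta/4)^2\big]'(V)=\Theta'(V).$$
Apply (14) to $H=f^*-\mathbb Ef^*-A$, for which $\|\mathbb E[H\mid V]\|_1\le\varepsilon'$. Choose $\ell^2$ so that the remainder $r$ of this decomposition satisfies $\|r+2c_S\ell^2_S(V,U)\|_1\le\varepsilon'$.

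Expanding the equation $V=V^{k^\pm}+k_S^\pm(V^{k^\pm},U)$ gives, uniformly and with all directions evaluated at $(V,U,S)$,
$$V^{k^\pm}=V\mp\theta\ell^1+\theta^2(\ell^1\dot\ell^1-\ell^2)+O(\theta^3).$$
Hence
$$c_S\big(V^{k^+}+V^{k^-}-2V\big)/\theta^2=A-2c_S\ell^2+O(\theta).$$
The right side is within $2\varepsilon'+O(\theta)$ of $f^*-\mathbb Ef^*-\lambda(V,S)$ in $L^1$. By (13),
$$|\mathbb E[Z(f^*-\mathbb Ef^*)]|\le2M\varepsilon'+C\theta+C\sqrt B/\theta^2.$$
We conclude using $\mathcal R(Z)\ge\mathcal R_{\rm const}-2\mathbb E[Z(f^*-\mathbb Ef^*)]$. ∎

### C.4 Proof of the auxiliary lemmas

**Proof of Lemma 1.** By scaling, take $\sigma=1$.

(i) Put $\Delta_0=\Delta-\mathbb E\Delta$, and let $\Delta_0'$ be an independent copy. The functions
$$p_r(x)=\mathbb E\rho(x-r\Delta_0),\qquad j_r(x)=\mathbb E[\Delta_0\,\rho(x-r\Delta_0)]$$
solve the continuity equation and vanish outside $[-2,2]$. Since $\mathbb E\Delta_0=0$,
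$$j_r(x)=\mathbb E\big[\Delta_0\big(\rho(x-r\Delta_0)-\rho(x-r\Delta_0')\big)\big].$$
Factor the difference as a difference of squares, and use that $\sqrt\rho$ is Lipschitz. This gives
$$|j_r(x)|\le C\beta^2\,\mathbb E\sqrt{\rho(x-r\Delta_0)}\le C\beta^2\sqrt{p_r(x)}.$$
Now apply (5).

(ii) Let $p$ and $F$ be the density and c.d.f. of $\mu$. For $x\le\frac12$ we have $\int_{-\infty}^x\rho\le3\rho(x)$. Since $|\Delta|\le\frac12$, it follows that $F\le3p$ on $(-\infty,0]$. By symmetry of $\rho$, also $1-F\le3p$ on $[0,\infty)$.

The flux $j=F-F_\nu$ therefore satisfies $|j|\le\varepsilon\min(F,1-F)\le3\varepsilon p$. It drives the linear interpolation $p_r$ from $\mu$ to $\nu$, and $p_r\ge(1-r)p$. By (5),
$$\mathcal W_2(\mu,\nu)\le3\varepsilon\int_0^1(1-r)^{-1/2}\,dr=6\varepsilon.\qquad∎$$

**Proof of Lemma 2.** Split $E$ into sets $E_1,\dots,E_J$ of equal measure. Put $n(u)=L^{2j}$ on $E_j$, where the integers $J$ and $L$ will be chosen large. Write $v=t+k_s(t,u)$, $\mu_t=\mu^k_{t,s}$ and $\Gamma=(1+\eta)/(1-\eta)$.

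*One test function.* Fix a continuous $\chi:\mathbb R\to[0,1]$. Let $H=\chi\circ q$ and $\bar H(v)=\int_0^1H(v,x)\,dx$. Define
$$Y_j(t)=J\int_{E_j}H(v,L^{2j}v)\,du,\qquad\bar Y_j(t)=J\int_{E_j}\bar H(v)\,du.$$
Then $\tilde\mu_t(\chi)=J^{-1}\sum_j\bar Y_j(t)$. By (1), $\mu_t(\chi)$ lies between $1-\eta$ and $1+\eta$ times $J^{-1}\sum_jY_j(t)$.

For $0\le j\le J$, let $\Pi_j$ average a function of $t$ over the cells of the grid of mesh $L^{-2j-1}$. These grids are nested. Below, $o(1)$ refers to $L\to\infty$. It is uniform in $t$, $j$ and $k$, because $H$ is uniformly continuous.

Fix $u\in E_j$. On a cell of $\Pi_j$, both $v$ and the phase $L^{2j}v$ vary by at most $2/L$. Hence $Y_j=\Pi_jY_j+o(1)$.

On a cell of $\Pi_{j-1}$, the value $v$ still varies by at most $2/L$. The phase, however, sweeps an interval whose length lies between $(1-\eta)L$ and $(1+\eta)L$, at a speed between $(1-\eta)L^{2j}$ and $(1+\eta)L^{2j}$. Freeze the first argument of $H$ and change variables to the phase. Using periodicity and $H\ge0$, and then integrating over $u$, we obtain
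$$\Gamma^{-1}\bar Y_j-o(1)\le\Pi_{j-1}Y_j\le\Gamma\bar Y_j+o(1).$$

The functions $\Pi_jY_j-\Pi_{j-1}Y_j$ are martingale differences bounded by $1$. Their average over $j$ thus has $L^2$ norm at most $J^{-1/2}$. Consequently, the distance from $\mu_t(\chi)$ to the interval $[\Gamma^{-2}\tilde\mu_t(\chi),\Gamma^2\tilde\mu_t(\chi)]$ has $L^2(dt)$ norm at most $2J^{-1/2}+o(1)$.

*Construction of $\nu_t$.* Take a finite continuous partition of unity $(\chi_i)$ on the compact range of $q$, with supports of diameter at most $\varepsilon/2$. Choose $\alpha_i(t)\in[\Gamma^{-2},\Gamma^2]$ to minimize
$$d_i(t)=|\mu_t(\chi_i)-\alpha_i(t)\tilde\mu_t(\chi_i)|.$$
Let $c(t)$ be the mass of $\sum_i\alpha_i\chi_i\tilde\mu_t$, and let $\nu_t$ be this measure divided by $c(t)$. Then $d\nu_t/d\tilde\mu_t\in[\Gamma^{-4},\Gamma^4]$, which gives the density bound.

Moreover, $|c-1|\le\sum_id_i$. The masses of the pieces $\chi_i\mu_t$ and $\alpha_i\chi_i\tilde\mu_t/c$ therefore differ by at most $2\sum_id_i$ in total. Match as much mass as possible within each pair of pieces, and match the rest arbitrarily. This yields
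$$\mathcal W_2^2(\mu_t,\nu_t)\le\varepsilon^2/4+4\|q\|_\infty^2\sum_id_i(t).$$
Integrate over $t$, and take $J$ and then $L$ large. These choices do not depend on $k$ or $s$. ∎

**Proof of Lemma 3.** On $[-M,M]$, $\mathcal W_2^2$ is at most $4M^2$ times the total variation distance. So $Q^\pm\in L^2$ depend continuously on $\xi\in L^1$. By averaging $\xi$ over dyadic intervals in $t$, we may assume that it is constant in $t$ on the dyadic intervals of some generation.

For large $n$, the sawtooth $\Lambda_n$ vanishes at the jumps of $\xi$. Hence $k^n=\eta\Lambda_n\xi$ belongs to $\mathcal D(\delta,\eta)$. It tends uniformly to zero, and $\dot k^n=\eta\dot\Lambda_n\xi$.

For each $z$, apply (1) and (2) to $H(v,u)=\mathbb P(q(v,u,s,\Xi)\le z)$, and then integrate over $z\in[-M,M]$. This shows that
$$Q_s^{k^n}-\big(Q_s^+\mathbf 1_{\{\dot\Lambda_n=1\}}+Q_s^-\mathbf 1_{\{\dot\Lambda_n=-1\}}\big)\to0$$
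in $L^1$, and by boundedness also in $L^2$. Since $\dot\Lambda_n\to0$ weakly,
$$B\ge\lim_n\mathcal U_{k^n}(Z)=\tfrac12\big(\|Q^+\|_*^2+\|Q^-\|_*^2\big)\ge\tfrac14\|Q^+-Q^-\|_*^2.\qquad∎$$
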